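\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Optimal distributions for the single term estimator at the canonical rate: estimating every level in constant time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal distribution of the single term estimator depends on the second moments $\beta_n$ of infinitely many increments, and a direct sample at level $n$ costs $2^n$ operations. Existing methods therefore estimate a few levels and extrapolate the rest. We show that this cost is avoidable for stochastic differential equations with smooth coefficients. We construct an exactly unbiased estimator of $\beta_n$ whose expected cost and relative variance are bounded uniformly in $n$. It comes from a general result on smooth Markov chains with a nondegenerate diffusion limit: the expectation of any bounded measurable function of the state after $2^n$ steps can be estimated without bias, with bounded variance, in bounded expected time. Consequently, prior estimation with budget $\cC$ yields a distribution with expected efficiency loss $O(\cC^{-1})$. No expansion of $\beta_n$ and no model for the estimation errors is needed. For the Milstein scheme and Lipschitz payoffs in dimension $d$, we also prove two worst-case lower bounds. A geometric tail starting at an affordable level loses at least $c\,\cC^{-1/2}$, and every algorithm loses at least $c\,\cC^{-1-1/(2d)}$.
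\end{abstract}

\textbf{Keywords:} single term estimator, unbiased estimation, stochastic differential equations, optimal distribution, Malliavin calculus

\textbf{AMS subject classifications:} 60H35, 65C05, 65C30, 60H07

\section{Introduction}

Expectations of functionals of stochastic differential equations (SDEs) usually have to be computed from a time-discrete scheme, which is biased. The multilevel method of \citet{giles} controls the bias cheaply by summing the increments $\Delta_n$ between successive step sizes. \citet{mcleish} and \citet{rg} remove the bias by choosing the level at random. The simplest such method is the single term estimator, which selects level $n$ with probability $p_n$ and returns $\Delta_n/p_n$. Its work-variance product is minimized by an explicit distribution, which depends on every second moment $\beta_n=E(\Delta_n^2)$.

The calculation of optimal distributions for this and related estimators has been studied by \citet{rg}, \citet{vihola}, \citet{cui} and \citet{zpw}. The common obstacle is that a sample of $\Delta_n$ costs $2^n$ operations. One therefore estimates $\beta_0,\dots,\beta_m$ and fills in a parametric tail. Multilevel algorithms are calibrated in a similar way \citep{collier}.

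\citet{hz} recently quantified the resulting loss of efficiency. They assume that $\beta_n=C_\beta2^{-2pn}(1+O(2^{-\rho n}))$ and model the estimation errors by truncated normal variables. With $N$ samples per level, they bound the expected loss by
\[
C_1N^{-1}+C_22^{-m(p-1/2+2\min(\rho,1))},
\]
and they leave open how the two errors should be balanced under a budget $\cC$. In the Milstein case $p=\rho=1$, balancing this bound gives $\cC^{-5/7}$. Their non-uniform allocation lowers the leading estimation term to order $2^{m/2}/\cC$, and balancing then gives $\cC^{-5/6}$. Both rates are slower than the canonical rate $\cC^{-1}$ of a problem with finitely many levels. It is therefore natural to ask whether the infinitely many levels really make the problem harder.

In this article we show that, for smooth SDEs, the canonical rate is attainable. The reason is that $\beta_n$ can be estimated without paying for $2^n$ steps. The coarse approximation and its normalized difference from the fine one form a Markov chain with a diffusion limit. For such chains, Theorem~\ref{thm:meas} estimates the expectation of any measurable function of the terminal state, of polynomial growth, with no bias and with variance and expected cost bounded independently of the number of steps. This gives a constant-time estimator of each $\beta_n$ (Theorem~\ref{thm:beta}) and an expected efficiency loss $O(\cC^{-1})$ (Theorem~\ref{thm:loss}). Under a nondegeneracy condition, the results cover the commutative Milstein scheme with arbitrary Lipschitz payoffs, and the antithetic scheme of \citet{gs} with call payoffs. For Lipschitz payoffs, Theorem~\ref{thm:lower} shows that our exponent is at least twice that of truncation at an affordable level, and that it is the best exponent valid in all dimensions.

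We use several known ideas. Diffusion limits of normalized errors go back to \citet{kp}; see \citet{yan} for the Milstein scheme. Replacing one step at a time is the basis of the weak error analysis of \citet{tt} and \citet{bt}. Choosing the replaced step at random is the idea behind the random grids of \citet{ab}, extended to measurable test functions by \citet{reyb}. Those methods approximate the diffusion to a prescribed order. The parametrix method of \citet{akh} is unbiased for elliptic diffusions. Our target is instead the exact law of a given long discrete chain. We also use Malliavin weights, as \citet{an} do in multilevel simulation, and the graded structure of \citet{bgj}. Deducing regularity from the nondegeneracy of the limit follows \citet{bcp}; see \citet{reya} for a direct discrete approach. Our main additional device is to give short chains random step signs, with a bias that reproduces the third-order behavior of the long chain.

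Section 2 states the problem and the assumptions. Sections 3 and 4 construct the estimator for smooth and for measurable test functions. Section 5 bounds the efficiency loss, Section 6 proves the lower bounds, and Section 7 discusses limitations.

\section{Problem Formulation}

Consider the SDE
\[
dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0\in\R^d,\quad 0\le t\le1,
\]
where $\sigma$ has columns $\sigma_1,\dots,\sigma_l$. We wish to compute $\alpha=E[f(X(1))]=\sum_{n\ge0}E(\Delta_n)$. Here $\Delta_0$ is the payoff of a one-step approximation. For $n\ge1$, $\Delta_n$ is the difference between the payoffs of coupled approximations with $2^n$ and $2^{n-1}$ steps. With $t_n=2^n$ and $\beta_n=E(\Delta_n^2)$, the work-variance product under a positive probability mass function $\bp=(p_n)$ is
\[
g(\bp)=\Big(\sum_{n\ge0}\frac{\beta_n}{p_n}-\alpha^2\Big)\Big(\sum_{n\ge0}t_np_n\Big).
\]
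By \citet{rg}, or by Lemma~\ref{lem:id} below, the minimizer is
\[
p_n^*=\sqrt{\frac{\beta_n}{\alpha^2+c^*t_n}},\qquad\text{where } S(c^*)=1,\quad S(c):=\sum_{n\ge0}\sqrt{\frac{\beta_n}{\alpha^2+ct_n}}.
\]
The efficiency loss of $\bp$ is $g(\bp)-g(\bp^*)$. We require only the order of magnitude of $\beta_n$.

\begin{assumption}\label{as:beta}
There are $p>1/2$ and $B\ge1$ such that $b_n:=2^{2pn}\beta_n\in[B^{-1},B]$ for all $n$, and $\Var(\Delta_0)\ge B^{-1}$.
\end{assumption}

Write $\jb{z}=1+|z|$, and let $\|\cdot\|_q$ be the $L^q$ norm. Let $\cP$ be the class of smooth functions that, together with all their derivatives, have polynomial growth. The positive constants $c$ and $C$ never depend on the level, the step sizes or the budget. We charge unit cost for an elementary operation on real numbers, a random variate, and an evaluation of the payoff or of the one-step map. Their derivatives up to a fixed order, when used, also have unit cost.

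\subsection*{Graded chains}

Let $\xi$ be a standard normal vector. A field $\Psi(s,z,\xi)\in\R^D$ of class $\cP$, defined for $s\in[-1,1]$ and $z\in\R^D$, is called \emph{graded} if the following two conditions hold.
\begin{enumerate}
\item[(G1)] $\Psi(0,z,\xi)=\sum_{i\ge1}V_i(z)h_i(\xi)$, a finite sum over nonconstant orthonormal Hermite polynomials $h_i$. That is, $\Psi(0,z,\cdot)$ is a centered polynomial of bounded degree.
\item[(G2)] The state splits into blocks $z=(z^1,\dots,z^r)$ such that $\Psi^i$ does not depend on $z^{i+1},\dots,z^r$, and
\[
|\nabla_{z^i}\Psi^i(s,z,\xi)|\le C\jb{\xi}^C,\qquad |E\nabla_{z^i}\Psi^i(s,z,\xi)|\le C|s|.
\]
\end{enumerate}
A \emph{step sequence} is a finite sequence of real numbers $s_k$, of either sign, with $\sum s_k^2\le1$. It defines the chain
\[
Z_k=Z_{k-1}+s_k\Psi(s_k,Z_{k-1},\xi_k),\qquad Z_0=z_0,
\]
where the $\xi_k$ are independent copies of $\xi$.

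With $V_0=E\,\partial_s\Psi(0,\cdot,\xi)$, the \emph{limit diffusion} is
\[
d\bar Z=V_0(\bar Z)\,dt+\sum_{i\ge1}V_i(\bar Z)\,d\bar W^i,\qquad \bar Z(0)=z_0,
\]
where $\bar W$ is a Brownian motion. By (G2), each block of this equation is Lipschitz in its own variable. Induction over the blocks shows that $\bar Z$, its Jacobian $J_t$ and $J_t^{-1}$ have moments of all orders.

A step $s$ has mean $s^2V_0+O(|s|^3)$, covariance $s^2\sum_{i\ge1} V_iV_i^\top+O(|s|^3)$ and fourth moment $O(s^4)$, locally uniformly in the state. The diffusion approximation theorem \citep[Chapter 7, Theorem 4.1]{ek} therefore applies: if $\sum s_k^2=t$ and $\max|s_k|\to0$, then the terminal state converges in law to $\bar Z(t)$.

For nonsmooth payoffs we fix a surjective linear map $\pi:\R^D\to\R^{d'}$ and impose the usual Malliavin nondegeneracy, on the limit only.

\begin{assumption}\label{as:nd}
The matrix
\[
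\mathcal M=\sum_{i\ge1}\int_0^1J_1J_t^{-1}V_i(\bar Z(t))\,\big(J_1J_t^{-1}V_i(\bar Z(t))\big)^\top dt
\]
satisfies $E[(\det\pi\mathcal M\pi^\top)^{-q}]<\infty$ for every $q$.
\end{assumption}

\begin{remark}\label{rem:nd}
Assumption~\ref{as:nd} holds if the vectors $V_i(z_0)$, $i\ge1$, span $\R^D$. Indeed, $J_1^{-1}\mathcal MJ_1^{-\top}\succeq c\min(T,1)I$, where $T$ is the exit time of $(\bar Z,J^{-1})$ from a small ball around $(z_0,I)$, and $T$ has all negative moments.
\end{remark}

\subsection*{Time-discrete schemes}

Write one coarse step of length $s^2$ as $x+s\Psi^c(s,x,\xi)$, and the two corresponding fine steps together as $x+s\Psi^f(s,x,\xi)$. At level $n\ge1$ we take $s=2^{-(n-1)/2}$, and we denote the terminal values by $X^c$ and $X^f$.

A \emph{scheme of order $p$}, where $2p\ge2$ is an integer, is one for which $\Psi^c$ and $\Psi^f$ are graded with one block, and $s^{-2p}(\Psi^f-\Psi^c)$ belongs to $\cP$ and satisfies (G1). Then $\Delta_n=f(X^f)-f(X^c)$, and we set
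\begin{equation}\label{eq:Z1}
Z=\big(X^c,\ s^{-2p}(X^f-X^c)\big).
\end{equation}

The Milstein step without L\'evy areas is
\[
x\mapsto x+s\sigma(x)\zeta+s^2\Big(\mu(x)+\frac12\sum_{i,j}(\nabla\sigma_j\,\sigma_i)(x)(\zeta_i\zeta_j-\delta_{ij})\Big).
\]
Whenever we use it, we assume that $\mu$, $\sigma_j$ and $\nabla\sigma_j\,\sigma_i$ are Lipschitz and belong to $\cP$. Let $\xi=(\xi',\xi'')$. The coarse step uses $\zeta=(\xi'+\xi'')/\sqrt2$. The fine steps have parameter $s/\sqrt2$ and use $\xi'$ and then $\xi''$. Exchanging $\xi'$ and $\xi''$ defines $\Psi^a$ and $X^a$. The \emph{antithetic scheme} of \citet{gs} has $\Delta_n=\frac12(f(X^f)+f(X^a))-f(X^c)$, and for it we set
\begin{equation}\label{eq:Z2}
Z=\big(X^c,\ s^{-1}(X^f-X^c),\ s^{-2}(X^f+X^a-2X^c)\big).
\end{equation}
Let $[\sigma_i,\sigma_j]=\nabla\sigma_j\,\sigma_i-\nabla\sigma_i\,\sigma_j$, and let $\partial_w$ be the derivative along the vector field $\sigma w$, for $w\in\R^l$.

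\begin{lemma}\label{lem:scheme}
\begin{enumerate}
\item[(i)] In \eqref{eq:Z1} and \eqref{eq:Z2}, $Z$ is the terminal state of a graded chain with $2^{n-1}$ steps equal to $s$. The field and the initial state do not depend on $n$.
\item[(ii)] If all the brackets $[\sigma_i,\sigma_j]$ vanish, the Milstein scheme has order $1$.
\item[(iii)] Suppose that each of the sets $\{\sigma(x_0)w\}_w$ and $\{\partial_w^2(\sigma w)(x_0)\}_w$ spans $\R^d$. Then Assumption~\ref{as:nd} holds for the scheme in (ii). It holds for the antithetic scheme if the vectors $[\sigma_i,\sigma_j](x_0)$ also span $\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In \eqref{eq:Z1}, the field of the second block $u$ is
\begin{equation}\label{eq:ufield}
\int_0^1\nabla_x\Psi^f(s,x+\lambda s^{2p}u,\xi)\,u\,d\lambda+s^{-2p}(\Psi^f-\Psi^c)(s,x,\xi).
\end{equation}
It belongs to $\cP$ and satisfies (G1). Its gradient in $u$ is $\nabla_x\Psi^f(s,x+s^{2p}u,\xi)$, which gives (G2).

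The Milstein fields $\Psi^c,\Psi^f,\Psi^a$ are graded with one block, and their derivatives at $s=0$ are polynomials in $\xi$. A direct expansion gives
\begin{equation}\label{eq:br}
\Psi^f-\Psi^c=\frac s4\sum_{i,j}[\sigma_i,\sigma_j]\,\xi_i'\xi_j''+O(s^2).
\end{equation}
The same formula with the opposite sign holds for $\Psi^a-\Psi^c$. Each field changes sign under $(s,\xi)\mapsto(-s,-\xi)$, so each has mean $s\mu(x)+O(s^3)$. Taylor's formula now proves (ii).

It also shows that \eqref{eq:ufield}, with $1$ in place of $2p$, handles the second block $v$ of \eqref{eq:Z2}. The third block has field $s^{-2}G(s)$, where
\[
G(s)=\Psi^f(s,x+sv,\xi)+\Psi^a(s,x-sv+s^2u,\xi)-2\Psi^c(s,x,\xi).
\]
By \eqref{eq:br}, $G(0)=G'(0)=0$, and the formula for the means gives $EG(s)=O(s^3)$. Hence $s^{-2}G\in\cP$ satisfies (G1). Its gradient in $u$ is $\nabla_x\Psi^a$. This proves (i).

For (iii), Remark~\ref{rem:nd} shows that it suffices to prove that the coordinates of $\Psi(0,z_0,\cdot)$ are linearly independent polynomials. The last block is cubic. On $\xi'=\xi''=\sqrt2w$ its cubic part is $\partial_w^2(\sigma w)(x_0)$, or twice this in the antithetic case. The $v$-block is the quadratic polynomial in \eqref{eq:br}, and the first block is $\sigma(x_0)\zeta$. In a vanishing linear combination, the spanning conditions therefore eliminate the blocks in decreasing order of degree.
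\end{proof}

For example, (ii) and (iii) apply to the $d$-asset Black--Scholes model with positive initial prices and an invertible volatility matrix. We treat three combinations of scheme and payoff.

\begin{assumption}\label{as:pay}
One of the following holds.
\begin{enumerate}
\item[(a)] The scheme has order $p$, $f$ is Lipschitz, and Assumption~\ref{as:nd} holds with $\pi$ the identity.
\item[(b)] The scheme is antithetic, $f(x)=(\theta\cdot x-K)^+$, $p=3/4$, and Assumption~\ref{as:nd} holds with $\pi(x,v,u)=(\theta\cdot x,\theta\cdot v,\theta\cdot u)$.
\item[(c)] The scheme has order $p$, or is antithetic with $p=1$, and $f\in\cP$.
\end{enumerate}
\end{assumption}

\section{Constant-Time Estimation for Smooth Functions}

In this section and the next, $\Psi$ is an arbitrary graded field.

\begin{lemma}\label{lem:mom}
For every $j\ge0$ and $q\ge2$, we have $\|\nabla_{z_0}^jZ_k\|_q\le C\jb{z_0}^C$, uniformly over all step sequences and all $k$.
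\end{lemma}

\begin{proof}
Let $z^{<i}$ denote the blocks preceding $z^i$. By (G1) and (G2),
\[
\|\Psi^i(s,z,\xi)\|_q\le C\big(|z^i|+\jb{z^{<i}}^C\big),\qquad
|E\Psi^i(s,z,\xi)|\le C|s|\big(|z^i|+\jb{z^{<i}}^C\big).
\]
Split each increment into its conditional mean and a martingale difference. The inequalities of Burkholder and Minkowski, together with $\sum s_k^2\le1$, give
\[
\|Z^i_k\|_q^2\le C|z_0|^2+C\sum_{k'\le k}s_{k'}^2\Big(\|Z^i_{k'-1}\|_q^2+\big\|\jb{Z^{<i}_{k'-1}}^C\big\|_q^2\Big).
\]
Gronwall's lemma and induction on $i$ prove the case $j=0$. The chain together with a directional derivative $\dot z$ has field $(\Psi,\nabla_z\Psi\,\dot z)$. This field is graded, with each diagonal block of $\nabla_z\Psi$ occurring twice. Iterating gives the remaining cases.
\end{proof}

\begin{lemma}\label{lem:swap}
Mark two consecutive steps $s,s'$ of a step sequence, with $|s|,|s'|\le\epsilon$. A single marked step is the case $s'=0$. For $\lambda\in[0,1]$, let $Z^\lambda$ be the terminal state when the marked steps are replaced by $\lambda s,\lambda s'$. Let $F\in C^4$ have derivatives of polynomial growth. Then
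\begin{equation}\label{eq:tay}
EF(Z^\lambda)=a_0+a_2(s^2+s'^2)\lambda^2+a_3(s^3+s'^3)\lambda^3+O(\lambda^4),
\end{equation}
where $a_0,a_2,a_3$ do not depend on $s,s'$. Moreover, for $1\le j\le4$,
\begin{equation}\label{eq:der}
|\partial_\lambda^jF(Z^\lambda)|\le\epsilon^jG_\lambda\max_{1\le i\le j}|\nabla^iF(Z^\lambda)|,
\end{equation}
where $G_\lambda$ is bounded in every $L^q$, uniformly in $\lambda$, $F$ and the step sequence.
\end{lemma}

\begin{proof}
Let $\Upsilon(s,s')$ be the expectation of $F$ at the terminal state, as a function of the marked steps. It is $C^4$, since all the functions involved have polynomial growth.

If a step equals zero, the chain does not depend on the noise of that step. The derivative with respect to that step is then linear in the centered vector $\Psi(0,z,\xi)$. Hence $\partial_s\Upsilon(0,s')=0$ and $\partial_{s'}\Upsilon(s,0)=0$. The cubic Taylor polynomial of $\Upsilon$ at the origin thus has no linear or mixed terms. Since $\Upsilon(s,0)=\Upsilon(0,s)$, we obtain \eqref{eq:tay}.

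The state just after the marked steps depends on $\lambda$ only through $(\lambda s,\lambda s')$. By Lemma~\ref{lem:mom}, its $j$th derivative in $\lambda$ is $O(\epsilon^j)$ in every $L^q$. The remaining steps apply an independent random map, whose derivatives are also controlled by Lemma~\ref{lem:mom}. The chain rule gives $\|\partial_\lambda^jZ^\lambda\|_q\le C\epsilon^j$, and \eqref{eq:der} follows.
\end{proof}

Fix $n$ and let $\epsilon_\ell=2^{-\ell/2}$. For $0\le\ell\le n$, an \emph{$\ell$-step} is a random step $s\in\{-\epsilon_\ell,\epsilon_\ell\}$ with mean $\epsilon_n$. All signs are independent of each other and of the noise. An $\ell$-step satisfies
\begin{equation}\label{eq:match}
s^2=2^{-\ell},\qquad E(s^3)=2^{-\ell}\epsilon_n.
\end{equation}
Let $Z^{(\ell)}$ be the terminal state after $2^\ell$ such steps. An $n$-step always equals $\epsilon_n$, so $Z^{(n)}$ is the terminal state of the original chain with $2^n$ equal steps.

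For $1\le\ell\le n$ and $1\le k\le2^{\ell-1}$, we define two hybrid chains. Both begin with $2(k-1)$ $\ell$-steps and end with $2^{\ell-1}-k$ $(\ell-1)$-steps. In between, the first takes two $\ell$-steps multiplied by $\lambda$, and the second takes one $(\ell-1)$-step multiplied by $\lambda$. Call their terminal states $Z_{k,+}^\lambda$ and $Z_{k,-}^\lambda$. Draw $k$ and $\lambda\in[0,1]$ uniformly and independently, and set
\[
R_\ell(F)=2^{\ell-1}\,\frac{(1-\lambda)^3}{6}\,\partial_\lambda^4\big[F(Z_{k,+}^\lambda)-F(Z_{k,-}^\lambda)\big],\qquad R_0(F)=F(Z^{(0)}).
\]
We compute $R_\ell(F)$ in $O(2^\ell)$ operations by carrying Taylor polynomials of degree four in $\lambda$ along the two chains. Finally, let $\mathcal L$ be an independent level with $P(\mathcal L=\ell)=\nu_\ell$ proportional to $2^{-3\ell/2}$ on $\{0,\dots,n\}$.

\begin{theorem}\label{thm:smooth}
Let $F\in C^4$ satisfy $|\nabla^jF(z)|\le\jb z^M$ for $0\le j\le4$. Then, for $1\le\ell\le n$,
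\begin{equation}\label{eq:R}
ER_\ell(F)=EF(Z^{(\ell)})-EF(Z^{(\ell-1)}),\qquad \|R_\ell(F)\|_2\le C_M2^{-\ell}.
\end{equation}
Consequently, $R_{\mathcal L}(F)/\nu_{\mathcal L}$ is an unbiased estimator of $EF(Z^{(n)})$ whose second moment and expected cost are bounded uniformly in $n$.
\end{theorem}

\begin{proof}
Let $\psi_k(\lambda)=E[F(Z^\lambda_{k,+})-F(Z^\lambda_{k,-})]$. The sum $\sum_k\psi_k(1)$ telescopes to $EF(Z^{(\ell)})-EF(Z^{(\ell-1)})$. Average \eqref{eq:tay} over the signs and use \eqref{eq:match}. This shows that $\psi_k$ and its first three derivatives vanish at zero. Therefore
\[
\psi_k(1)=\int_0^1\frac{(1-\lambda)^3}{6}\,\psi_k^{(4)}(\lambda)\,d\lambda,
\]
which proves the identity in \eqref{eq:R}. By \eqref{eq:der} and Lemma~\ref{lem:mom}, $\|R_\ell(F)\|_2\le C_M2^\ell\epsilon_{\ell-1}^4\le C_M2^{-\ell}$.

Summing the identity over $\ell$ proves unbiasedness. The second moment is at most $C_M\sum_\ell2^{3\ell/2-2\ell}$, and the expected cost is at most $C\sum_\ell2^{\ell-3\ell/2}$.
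\end{proof}

\section{Constant-Time Estimation for Measurable Functions}

We now write the density of the terminal state as the expectation of a smooth function of a larger graded chain, and apply Theorem~\ref{thm:smooth} to that chain. For functions of the noise $(\xi_k)$, with the steps held fixed, define
\[
\Gamma(F,G)=\sum_k\nabla_{\xi_k}F\cdot\nabla_{\xi_k}G,\qquad
LF=\sum_k\big(\operatorname{tr}\nabla^2_{\xi_k}F-\xi_k\cdot\nabla_{\xi_k}F\big).
\]
Let $\Gamma_k$ be the matrix obtained by applying $\Gamma$ to pairs of coordinates of $Z_k$.

\begin{lemma}\label{lem:ext}
The process $Z^{[1]}_k=(Z_k,\Gamma_k,LZ_k)$ is a graded chain. The matrix component $\bar\Gamma$ of its limit diffusion satisfies $\bar\Gamma(1)\succeq\mathcal M$.
\end{lemma}

\begin{proof}
Write $s=s_k$ and $A=\nabla_z\Psi$, and let $L_\xi$ act on the last argument of $\Psi$. Since $Z_{k-1}$ does not depend on $\xi_k$, the chain rule gives
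\begin{align*}
\Gamma_k&=\Gamma_{k-1}+s\big[A\Gamma_{k-1}+\Gamma_{k-1}A^\top+sA\Gamma_{k-1}A^\top+s\nabla_\xi\Psi\,\nabla_\xi\Psi^\top\big],\\
LZ_k&=LZ_{k-1}+s\big[A\,LZ_{k-1}+\nabla_z^2\Psi:\Gamma_{k-1}+L_\xi\Psi\big].
\end{align*}
At $s=0$ both brackets are centered polynomials of bounded degree, so (G1) holds.

List the blocks of $Z$ first, then the blocks $\Gamma^{ij}$ in lexicographic order, and then the blocks of $LZ$. The system is triangular in this order. The new diagonal blocks are the matrices $A^{ii}$ and the maps
\[
G\mapsto A^{ii}G+G(A^{jj})^\top+sA^{ii}G(A^{jj})^\top.
\]
Hence (G2) holds.

Finally, $E(\nabla h_i\cdot\nabla h_j)=\deg(h_i)\delta_{ij}$. The limit equation is therefore
\begin{align*}
d\bar\Gamma={}&\sum_{i\ge1}\big(\nabla V_i\bar\Gamma+\bar\Gamma\nabla V_i^\top\big)d\bar W^i+\big(\nabla V_0\bar\Gamma+\bar\Gamma\nabla V_0^\top\big)dt\\
&+\sum_{i\ge1}\big(\nabla V_i\bar\Gamma\nabla V_i^\top+\deg(h_i)V_iV_i^\top\big)dt,\qquad\bar\Gamma(0)=0.
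\end{align*}
By It\^o's formula, $\bar\Gamma(1)$ is the sum defining $\mathcal M$ with its $i$th term multiplied by $\deg(h_i)\ge1$.
\end{proof}

Iterating the lemma gives graded chains $Z^{[j+1]}=(Z^{[j]})^{[1]}$. Let $\gamma=\det(\pi\Gamma\pi^\top)\ge0$, evaluated at the terminal state. It is a polynomial in $Z^{[1]}$. Fix an explicit smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$.

\begin{lemma}\label{lem:det}
Suppose that Assumption~\ref{as:nd} holds. Let $0<\vartheta\le1/4$, and let $M$ be a positive integer. Then
\[
P(\gamma\le2\epsilon^\vartheta)\le C\epsilon^M
\]
for all $\epsilon\in(0,1]$ and all step sequences with $\sum s_k^2=1$ and $\max|s_k|\le\epsilon$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon^\vartheta$ and $\delta=1/(8M)$. For $0\le j\le8M$, let $\mathcal S_j$ be the set of step sequences with $\max|s_k|\le\epsilon$ and $\sum s_k^2\ge1-j\epsilon^2$. Define
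\[
\varrho_j=\sup_{\mathcal S_j}P(\gamma\le2^{j+1}\eta).
\]
Take $j<8M$ and a sequence in $\mathcal S_j$. Let $F=\chi(\gamma/(2^{j+1}\eta))$, regarded as a function of $Z^{[1]}$. Its derivatives of orders one to three are bounded by $\eta^{-3}$ times a polynomial, and they vanish where $\gamma>2^{j+2}\eta$.

Replace the steps $s_k$, one at a time, by two steps $s_k/\sqrt2$. To estimate one replacement, apply Lemma~\ref{lem:swap} to the sequences before and after it. By \eqref{eq:tay}, the Taylor terms of order at most two agree. For every $\lambda$, both hybrid sequences belong to $\mathcal S_{j+1}$. Taylor's formula, the bound \eqref{eq:der} for third derivatives and H\"older's inequality show that $EF$ changes by at most
\[
C|s_k|^3\eta^{-3}\varrho_{j+1}^{1-\delta}.
\]
A full round of replacements therefore changes $EF$ by at most $C\max|s_k|\,\eta^{-3}\varrho_{j+1}^{1-\delta}$.

Repeat the procedure indefinitely. The sequence stays in $\mathcal S_j$, and $\max|s_k|$ is divided by $\sqrt2$ in each round. The terminal states converge in law to the limit diffusion at time $t=\sum s_k^2$. Let $\bar\gamma(t)=\det(\pi\bar\Gamma(t)\pi^\top)$. Since $\|\bar\gamma(1)-\bar\gamma(t)\|_q\le C\epsilon$ for every $q$, Lemma~\ref{lem:ext} and Assumption~\ref{as:nd} give
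\[
P(\bar\gamma(t)\le2^{j+2}\eta)\le P(\bar\gamma(1)\le2^{j+3}\eta)+P(|\bar\gamma(1)-\bar\gamma(t)|>\eta)\le C\epsilon^M.
\]
As $\epsilon\eta^{-3}\le\epsilon^{1/4}$, we have proved that
\[
\varrho_j\le C\epsilon^M+C\epsilon^{1/4}\varrho_{j+1}^{1-\delta}.
\]
Thus $\varrho_{j+1}\le C\epsilon^x$ with $0\le x\le M$ implies $\varrho_j\le C\epsilon^{\min(M,x+1/8)}$. Starting from $\varrho_{8M}\le1$, we arrive at $\varrho_0\le C\epsilon^M$.
\end{proof}

Let $\Theta_\eta(x)=1-\chi(x/\eta)$, and define on $\R^{d'}$ the kernel
\[
\mathcal K(y)=\prod_{i=1}^{d'}\frac{(3+3|y_i|+y_i^2)e^{-|y_i|}}{16}.
\]
Its Fourier transform is $\prod_i(1+\zeta_i^2)^{-3}$. Its derivatives up to order four are Lipschitz and decay exponentially. Let $\mathbf Z$ denote the terminal state of $Z^{[6d'+1]}$.

\begin{lemma}\label{lem:ibp}
There are a constant $A_0\ge1$ and explicit smooth functions $H_\eta$, $0<\eta\le1$, which do not depend on the step sequence and have the following properties.
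\begin{enumerate}
\item[(i)] The measure $E[\Theta_\eta(\gamma);\,\pi Z\in dy]$ has density $E[\mathcal K(y-\pi Z)H_\eta(\mathbf Z)]$.
\item[(ii)] $|\nabla^jH_\eta(\mathbf z)|\le C\eta^{-A_0}\jb{\mathbf z}^{A_0}$ for $0\le j\le4$.
\item[(iii)] $H_\eta=H_{\eta'}$ wherever $\gamma>2\max(\eta,\eta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y=\pi Z$ and $\Sigma=\pi\Gamma\pi^\top$. Let $\psi\in\cP$, and let $G\in\cP$ be a function of the noise that vanishes on $\{\gamma<\eta\}$. Where $\gamma>0$ we have $\partial_i\psi(Y)=\sum_j(\Sigma^{-1})_{ij}\Gamma(\psi(Y),Y_j)$. Gaussian integration by parts then gives $E[\partial_i\psi(Y)G]=E[\psi(Y)\mathcal H_iG]$, where
\[
\mathcal H_iG=-\sum_j\Big[G(\Sigma^{-1})_{ij}LY_j+\Gamma\big(G(\Sigma^{-1})_{ij},Y_j\big)\Big].
\]
Set $H_\eta=\prod_i(1-\mathcal H_i^2)^3\,\Theta_\eta(\gamma)$, with the factors in a fixed order. For $\phi\in C_c^\infty$ we have $\phi=\prod_i(1-\partial_i^2)^3(\phi*\mathcal K)$. Hence $E[\phi(Y)\Theta_\eta(\gamma)]=E[(\phi*\mathcal K)(Y)H_\eta]$, which is (i).

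By Cramer's rule and the chain rule, $H_\eta$ is a finite sum of terms $\Theta_\eta^{(j)}(\gamma)\gamma^{-j'}Q(\mathbf Z)$, with $Q$ a polynomial. The list of triples $(j,j',Q)$ depends on neither $\eta$ nor the step sequence. This gives (ii) and (iii).
\end{proof}

\begin{theorem}\label{thm:meas}
Suppose that Assumption~\ref{as:nd} holds, and let $Z^{(n)}$ be the terminal state after $2^n$ steps equal to $2^{-n/2}$.
\begin{enumerate}
\item[(i)] Let $\phi$ be measurable with polynomial growth. Let $\varpi>0$ be a probability density on $\R^{d'}$ that can be sampled and evaluated at unit cost. There is an estimator $\Xi$ with expected cost at most $C$ such that $E\Xi=E\phi(\pi Z^{(n)})$ and, for every $M>0$,
\begin{equation}\label{eq:var}
E\Xi^2\le C_M\int\frac{\phi(y)^2}{\varpi(y)}\jb y^{-M}dy+C_M2^{-Mn}\sup_y\big(\phi(y)^2\jb y^{-M}\big).
\end{equation}
The constants do not depend on $n$, $\phi$ or $\varpi$.
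\item[(ii)] The law of $\pi Z^{(n)}$ is the sum of $q_n(y)\,dy$ and a positive measure of mass at most $C_M2^{-Mn}$. Here $0\le q_n(y)\le C_M\jb y^{-M}$, and $q_n$ converges locally uniformly to a continuous density of $\pi\bar Z(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the construction of Section 3 to the chain $\mathbf Z$. Let $\eta_\ell=2^{-\ell/(8A_0)}$ and $F_{\ell,y}(\mathbf z)=\mathcal K(y-\pi z)H_{\eta_\ell}(\mathbf z)$. Define $D_0(y)=F_{0,y}(\mathbf Z^{(0)})$ and
\[
D_\ell(y)=R_\ell(F_{\ell,y})+(F_{\ell,y}-F_{\ell-1,y})(\mathbf Z^{(\ell-1)}),\qquad1\le\ell\le n.
\]
By \eqref{eq:R} and Lemma~\ref{lem:ibp}(i),
\[
q_n(y):=\sum_{\ell=0}^nED_\ell(y)=EF_{n,y}(\mathbf Z^{(n)})
\]
is the density of $E[\Theta_{\eta_n}(\gamma);\,\pi Z^{(n)}\in dy]$.

Lemma~\ref{lem:det}, applied conditionally on the signs with $\vartheta=1/(4A_0)$, gives
\begin{equation}\label{eq:bad}
P\big(\gamma(\mathbf Z^{(\ell)})\le2\eta_\ell\big)\le C_M2^{-M\ell}\qquad\text{for every }M.
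\end{equation}
By Lemma~\ref{lem:ibp}(ii), for $0\le j\le4$,
\[
|\nabla^jF_{\ell,y}(\mathbf z)|\le C_M2^{\ell/8}\jb{\mathbf z}^{A_0+M}\jb y^{-M}.
\]
The first term of $D_\ell(y)$ is therefore controlled by \eqref{eq:R}. By Lemma~\ref{lem:ibp}(iii), the second term vanishes outside the event in \eqref{eq:bad} at level $\ell-1$. Hence
\begin{equation}\label{eq:D}
\|D_\ell(y)\|_2\le C_M2^{-7\ell/8}\jb y^{-M}.
\end{equation}

Independently draw $\mathcal Y$ from $\varpi$ and a Bernoulli variable $\iota$ with mean $2^{-n}$. Set
\begin{equation}\label{eq:Xi}
\Xi=\frac{\phi(\mathcal Y)}{\varpi(\mathcal Y)}\,\frac{D_{\mathcal L}(\mathcal Y)}{\nu_{\mathcal L}}+2^n\iota\,\phi(\pi Z^{(n)})\,\chi\big(\gamma(\mathbf Z^{(n)})/\eta_n\big).
\end{equation}
The chain in the second term is simulated only if $\iota=1$, so each term has bounded expected cost. The expectations of the two terms are $E[\phi(\pi Z^{(n)})\Theta_{\eta_n}(\gamma)]$ and $E[\phi(\pi Z^{(n)})(1-\Theta_{\eta_n}(\gamma))]$. Thus $\Xi$ is unbiased.

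Since $\sum_\ell2^{3\ell/2-7\ell/4}<\infty$, the bound \eqref{eq:D} gives the first term of \eqref{eq:var}. The second term follows from \eqref{eq:bad}, Lemma~\ref{lem:mom} and the Cauchy--Schwarz inequality. This proves (i).

The bounds in (ii) follow from \eqref{eq:bad} and \eqref{eq:D}. Because the derivatives of $\mathcal K$ up to order four are Lipschitz, the proof of \eqref{eq:D} also gives $\|D_\ell(y)-D_\ell(y')\|_2\le C2^{-7\ell/8}|y-y'|$. The functions $q_n$ are therefore uniformly Lipschitz. Since $q_n(y)\,dy$ converges weakly to the law of $\pi\bar Z(1)$, the Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

If $\varpi$ is a product of Cauchy densities, \eqref{eq:var} bounds the variance uniformly in $n$ for every $\phi$ of polynomial growth.

\begin{remark}
The construction also allows $n=\infty$, with fair signs. The partial sums of $\sum_\ell ED_\ell(y)$ converge by \eqref{eq:D}, and the argument for (ii) identifies the limit as the density of $\pi\bar Z(1)$. The first term of \eqref{eq:Xi} is then unbiased for $E\phi(\pi\bar Z(1))$. Take the Euler field $\sigma\xi+s\mu$, with $\mu,\sigma\in\cP$ Lipschitz. Whenever $X(1)$ is nondegenerate in the sense of Assumption~\ref{as:nd}, we obtain an unbiased estimator of $E[f(X(1))]$ with finite variance and finite expected cost, for every measurable $f$ of polynomial growth.
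\end{remark}

\section{The Efficiency Loss}

\begin{theorem}\label{thm:beta}
Under Assumption~\ref{as:pay}, for every $n\ge0$ there is an estimator $\Xi_n$ with expected cost at most $C$ such that
\[
E\Xi_n=b_n=2^{2pn}\beta_n,\qquad E\Xi_n^2\le C.
\]
In case (a), $C$ depends on $f$ only through bounds on $|f(0)|$ and the Lipschitz constant.
\end{theorem}

\begin{proof}
Take $\Xi_0=\Delta_0^2$. For $n\ge1$, let $s=2^{-(n-1)/2}$. By Lemma~\ref{lem:scheme}, $\Delta_n$ is a function $\phi_s$ of the terminal state of a graded chain with $2^{n-1}$ steps. It suffices to estimate the expectation of $\phi_s^2$ without bias and with second moment $O(s^{8p})$.

In case (c), Taylor's formula shows that $s^{-2p}\phi_s(z)$ belongs to $\cP$ as a function of $(s,z)$. Theorem~\ref{thm:smooth} applies.

In case (a), $|\phi_s(x,u)|\le Cs^{2p}|u|$. We apply Theorem~\ref{thm:meas} to $\phi_s^2$, with a product of Cauchy densities and a large $M$.

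In case (b), $\phi_s$ is a function of $y=\pi z\in\R^3$. With $r=|y_2|+|y_3|$,
\[
|\phi_s(y)|\le s^2r+sr\,\mathbf 1\{|y_1-K|\le sr\}.
\]
Under $\varpi$, let the coordinates be independent, with $y_2$ and $y_3$ standard Cauchy. Let $y_1-K$ be an equal mixture of Cauchy variables with scales $1$ and $s$. On $\{|y_1-K|\le sr\}$ we have $1/\varpi\le Cs(1+r)^6$, and this set has width $2sr$ in $y_1$. For large $M$, the right side of \eqref{eq:var} with $\phi=\phi_s^2$ is therefore $O(s^8+s^6)=O(s^{8p})$.
\end{proof}

Next we give an exact formula for the loss. Put $\tau=p-1/2$.

\begin{lemma}\label{lem:id}
Under Assumption~\ref{as:beta}, we have $|\alpha|\le C$, $c^*\asymp1$ and $w_n:=t_np_n^*\asymp2^{-\tau n}$, with constants depending only on $p$ and $B$. For any $\bp$, with $r_n=p_n/p_n^*$,
\begin{equation}\label{eq:id}
g(\bp)-g(\bp^*)=\alpha^2\Big(\sum_nw_nr_n\Big)\sum_np_n^*\frac{(r_n-1)^2}{r_n}+c^*\sum_{i<j}w_iw_j\frac{(r_i-r_j)^2}{r_ir_j}.
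\end{equation}
\end{lemma}

\begin{proof}
We have $|\alpha|\le\sum|E\Delta_n|\le\sum\sqrt{\beta_n}\le C$ and $\sqrt{\beta_0}-|E\Delta_0|\ge B^{-3/2}/2$. Hence there are $k$ and $\delta>0$, depending only on $p$ and $B$, with $\sum_{n\le k}\sqrt{\beta_n}\ge|\alpha|+\delta$. It follows that
\[
\frac{|\alpha|+\delta}{|\alpha|+\sqrt{ct_k}}\le S(c)\le Cc^{-1/2},\qquad c>0.
\]
This gives the bounds on $c^*$ and $w_n$.

Since $\beta_n=(\alpha^2+c^*t_n)(p_n^*)^2$ and $\sum p_n^*=\sum p_n^*r_n=1$,
\[
\sum_n\frac{\beta_n}{p_n}-\alpha^2=\alpha^2\sum_np_n^*\frac{(r_n-1)^2}{r_n}+c^*\sum_n\frac{w_n}{r_n}.
\]
Multiply by $\sum t_np_n=\sum w_nr_n$ and subtract $g(\bp^*)=c^*(\sum w_n)^2$ to obtain \eqref{eq:id}.
\end{proof}

We also need the stability of $c^*$. On any fixed compact subinterval of $(0,\infty)$, the term $n=0$ gives $S'\le-1/C$. On the same interval, replacing $(\alpha,b_n)$ by $(\alpha',b_n')$, with $|\alpha'|\le C$ and $b_n'\asymp1$, changes $S$ by at most
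\begin{equation}\label{eq:stab}
C\Big(|\alpha'-\alpha|+\sum_n2^{-(p+1/2)n}|b_n'-b_n|\Big).
\end{equation}
The same bound therefore holds for the change in the root, provided both roots lie in the interval.

Given an integer $N\ge2$, our method is as follows. It does not use the value of $B$.
\begin{enumerate}
\item Let $m=\lceil\tau^{-1}\log_2N\rceil$ and $N_n=\lceil N2^{-\tau n/2}\rceil$. For $n\le m$, let $\hat b_n$ be the median of $15$ independent averages of $N_n$ copies of $\Xi_n$.
\item Let $\bp^0$ be the distribution proportional to $2^{-(p+1/2)n}$. Let $\hat\alpha$ be the median of $15$ independent averages of $N$ single term estimators with distribution $\bp^0$.
\item Set
\[
\hat p_n=2^{-pn}\sqrt{\frac{\hat b_n}{\hat\alpha^2+\hat ct_n}}\quad(n\le m),\qquad \hat p_n=2^{-(p+1/2)n}\quad(n>m),
\]
where $\hat c\in[N^{-1},N]$ solves $\sum\hat p_n=1$. If some $\hat b_n\notin[N^{-1},N]$, or $|\hat\alpha|>N$, or no such $\hat c$ exists, return $\hat\bp=\bp^0$ instead.
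\end{enumerate}
The allocation in Step 1 is the square-root rule used by \citet{hz}, now with the same cost at every level. The scalar equation in Step 3 has $O(\log N)$ terms, and we neglect the cost of solving it.

\begin{theorem}\label{thm:loss}
Under Assumptions~\ref{as:beta} and~\ref{as:pay}, the method has expected cost at most $CN$ and expected loss at most $C/N$. Thus, for every sufficiently large expected budget $\cC$, a suitable choice of $N$ gives
\[
E\big(g(\hat\bp)-g(\bp^*)\big)\le\frac{C}{\cC}.
\]
\end{theorem}

\begin{proof}
Under $\bp^0$, the single term estimator has finite variance and finite expected cost. The cost bound follows from this, Theorem~\ref{thm:beta} and $\sum_{n\le m}N_n\le CN$.

Step 3 ensures that $cN^{-3/2}\le2^{(p+1/2)n}\hat p_n\le N$ for all $n$. Hence $g(\hat\bp)\le CN^{5/2}$ always, and we may assume that $N$ is large.

Let $e_n=|\hat b_n-b_n|$ for $n\le m$, and $e_n=1$ for $n>m$. The squared error of a median is at most the sum of the squared errors of the averages. Thus $Ee_n^2\le C/N_n$ for $n\le m$, and $E(\hat\alpha-\alpha)^2\le C/N$.

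Fix a small $\delta>0$. Let $\mathcal G$ be the event that $|\hat\alpha-\alpha|\le\delta$ and $e_n\le\delta$ for all $n\le m$. A median errs by more than $\delta$ only if at least $8$ of the averages do. Since $N_n\ge c\sqrt N$, Chebyshev's inequality gives $P(\mathcal G^c)\le C(m+2)N^{-4}$. The event $\mathcal G^c$ therefore contributes at most $CN^{-3/2}\log N\le C/N$ to the expected loss.

On $\mathcal G$, put $e=|\hat\alpha-\alpha|+\sum_n2^{-(p+1/2)n}e_n$. As in \eqref{eq:stab}, the sum in Step 3, as a function of $\hat c\in[c^*/2,2c^*]$, differs from $S$ by at most $Ce$. For small $\delta$ and large $N$, the root thus lies in this interval, the fallback is not used, and $|\hat c-c^*|\le Ce$. Consequently $r_n=\hat p_n/p_n^*$ satisfies $r_n\asymp1$ and $|r_n-1|\le C(e_n+e)$ for all $n$. By \eqref{eq:id} and the Cauchy--Schwarz inequality,
\[
g(\hat\bp)-g(\bp^*)\le C\sum_n2^{-\tau n}(r_n-1)^2\le C(\hat\alpha-\alpha)^2+C\sum_n2^{-\tau n}e_n^2.
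\]
The expectation of the right side is at most
\[
\frac CN+\frac CN\sum_{n\le m}2^{-\tau n/2}+C2^{-\tau m}\le\frac CN.\qedhere
\]
\end{proof}

\begin{remark}
For the Milstein scheme, $2^m\asymp\cC^2$. The method thus estimates levels at which a single direct sample would cost about the square of the whole budget.
\end{remark}

\section{Lower Bounds}

In this section we consider the Milstein scheme with commutative noise, so $p=1$. Let Assumption~\ref{as:nd} hold with $\pi$ the identity. Let $\mathcal F_B$ be the set of payoffs that satisfy Assumption~\ref{as:beta} with constant $B$, and for which $|f(0)|$ and the Lipschitz constant are at most $B$. The bound of Theorem~\ref{thm:loss} is uniform over $\mathcal F_B$.

Suppose that some Lipschitz payoff $f_0$ satisfies Assumption~\ref{as:beta} and vanishes on an open set that contains $X(1)$ with positive probability. A call on one asset in the $d$-asset Black--Scholes model is an example. There $\beta_n>0$ because the fine and coarse values are distinct polynomials in the noise, and $\liminf b_n>0$ by Theorem~\ref{thm:meas}(ii).

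\begin{theorem}\label{thm:lower}
There are $B$ and $c>0$ such that the following hold for all large $\cC$.
\begin{enumerate}
\item[(i)] For some $f\in\mathcal F_B$, every distribution with $p_{n+1}=2^{-3/2}p_n$ for all $n\ge\log_2\cC$ has loss at least $c\,\cC^{-1/2}$.
\item[(ii)] Consider any randomized algorithm that accesses $f\in\mathcal F_B$ only through its values at adaptively chosen points, and uses at most $\cC$ values on average. Even if all other computation is free,
\[
\sup_{f\in\mathcal F_B}E\big(g(\hat\bp)-g(\bp^*)\big)\ge c\,\cC^{-1-1/(2d)}.
\]
\end{enumerate}
\end{theorem}

Sampling level $m$ directly requires $2^m\le\cC$. Part (i) therefore applies to every allocation method of \citet{hz}, whatever the truncation level.

\begin{proof}
We use a family of bumps, in the manner of \citet{bak}. By Theorem~\ref{thm:meas}(ii), there are a cube $I$ on which $f_0=0$ and a ball $O$ such that $q_n\ge c$ on $I\times O$ for all large $n$. Divide $I$ into $N\asymp\delta^{-d}$ cubes $I_j$ with small side $\delta$ and centers $x_j$. Set
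\[
\varphi_j(x)=c_0(\delta/4-|x-x_j|)^+,\qquad f_\omega=f_0+\sum_j\omega_j\varphi_j,\quad\omega\in\{0,1\}^N.
\]
The perturbation has Lipschitz constant at most $c_0$ and supremum at most $c_0\delta$. For small fixed $c_0$, the triangle inequality in $L^2$ shows that all the $f_\omega$ lie in one class $\mathcal F_B$, with $B$ independent of $\delta$.

\emph{Effect of one bump.} Let $f=f_\omega$ with $\omega_j=0$, and switch $\omega_j$ to $1$. At level $n\ge1$, write $X^f=X^c+2^{1-n}U$ and $\Delta f=f(X^f)-f(X^c)$. Then $b_n$ changes by
\[
d_{n,j}=4^nE\big[(\Delta\varphi_j)^2+2\,\Delta\varphi_j\,\Delta f\big].
\]
Let $\kappa_{n,j}=E[|U|(\mathbf 1_{I_j}(X^c)+\mathbf 1_{I_j}(X^f))]$. Let $d_{0,j}$ be the change in $b_0$, and let $\kappa_{0,j}$ be the probability that the one-step approximation lies in $I_j$. Since $|\Delta\varphi_j|\le C\delta$, for all $n\ge0$ we have
\begin{equation}\label{eq:up}
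|d_{n,j}|\le C2^n\delta\,\kappa_{n,j},\qquad\sum_j\kappa_{n,j}\le C.
\end{equation}

Define $n_1$ by $A\le2^{n_1}\delta<2A$, where $A$ is a large constant. The lower bound on the density and a change of scale give $4^{n_1}E(\Delta\varphi_j)^2\ge c\delta^d$, with $c$ independent of $A$. Since $f=0$ on $I_j$, the product $\Delta\varphi_j\,\Delta f$ vanishes unless one of $X^c,X^f$ lies in the support of $\varphi_j$ and the other lies outside $I_j$. This forces $|U|\ge A/8$. By Theorem~\ref{thm:meas}(ii), the cross term is at most $C\delta^d/A+C\delta^{d+1}$ in absolute value. Fixing a large $A$, we obtain, for all small $\delta$,
\begin{equation}\label{eq:low}
d_{n_1,j}\ge c/N.
\end{equation}

Put $\kappa_j=P(X(1)\in I_j)+\sum_n2^{-n/2}\kappa_{n,j}$. These numbers do not depend on $\omega$, and $\sum_j\kappa_j\le C$. By \eqref{eq:stab} and \eqref{eq:up}, the switch changes $\alpha$ and $c^*$ by at most $C\delta\kappa_j$. Hence, for every $n$,
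\begin{equation}\label{eq:rest}
\log p_n^*-\tfrac12\log b_n\quad\text{changes by at most }C\delta\kappa_j.
\end{equation}
Finally, \eqref{eq:id} and the inequality $(x-y)^2/(xy)\ge\log^2(x/y)$ give
\begin{equation}\label{eq:log}
g(\bp)-g(\bp^*)\ge c\sum_{n\ge1}2^{-n/2}\log^2(r_n/r_0).
\end{equation}

\emph{Proof of (i).} Let $n_0=\lceil\log_2\cC\rceil$, and switch on all the bumps one at a time. By \eqref{eq:up}--\eqref{eq:rest}, $\log(p^*_{n_1}/p^*_{n_0})$ increases by at least $c-C2^{n_0}\delta$. Choose $\delta\asymp2^{-n_0}$ so small that this is at least $c/2$ and $n_1>n_0$.

The ratio $p_{n_1}/p_{n_0}$ is the same for all the distributions in (i). Thus, for one of the two payoffs $f_0$ and $f_0+\sum_j\varphi_j$, all of them satisfy $|\log(r_{n_1}/r_{n_0})|\ge c/4$. The terms $n_0$ and $n_1$ of \eqref{eq:log} then give a loss of order at least $2^{-n_1/2}\asymp\cC^{-1/2}$.

\emph{Proof of (ii).} Choose $N\ge4\cC$ with $N\asymp\cC$. At least $N/2$ indices satisfy $\kappa_j\le C/N$. Let $\omega_j$ be independent fair bits for these indices, and zero for the others. By \eqref{eq:up}--\eqref{eq:rest}, switching on any one of these bits increases
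\[
\Lambda(\omega)=\log(p^*_{n_1}/p^*_0)
\]
by at least $c/N$, whatever the other bits are.

Reveal $\omega_j$ to the algorithm whenever it evaluates $f$ in $I_j$. Given its observations and its internal randomness, the unrevealed bits remain independent and fair. Each has conditional covariance at least $c/N$ with $\Lambda$. By Bessel's inequality, the conditional variance of $\Lambda$ is at least $cN^{-2}$ times the number of unrevealed bits. That number has expectation at least $N/4$.

The term $n_1$ of \eqref{eq:log} now shows that the loss, averaged over $\omega$, is at least
\[
c\,2^{-n_1/2}\,E\big(\log(\hat p_{n_1}/\hat p_0)-\Lambda\big)^2\ge c\,\delta^{1/2}N^{-1}\asymp\cC^{-1-1/(2d)}.\qedhere
\]
\end{proof}

\section{Conclusion and Discussions}

We have shown that the second moment of a level increment can be estimated without bias, to bounded relative variance, at a cost that does not depend on the level. For the SDEs and payoffs considered here, this removes the trade-off between estimation error and truncation error, and the optimal distribution can be learned with expected loss $O(\cC^{-1})$. For the Milstein scheme with Lipschitz payoffs, no larger exponent is possible in all dimensions, while a geometric tail starting at an affordable level cannot exceed the exponent $1/2$.

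The results have several limitations. They concern orders of complexity in the real-number model, and we report no numerical experiments. For smooth payoffs the estimator needs only a fourth derivative in one scalar parameter. For nonsmooth payoffs the weights in Lemma~\ref{lem:ibp} are complicated, and the constants may be large and grow quickly with the dimension. Our smoothness assumptions exclude the square-root coefficients of the CIR and Heston models, and we treat only payoffs of the terminal value. Finally, in a fixed dimension, the gap between the exponents $1$ and $1+1/(2d)$ remains open.

\end{document}
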